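\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\Z{\mathcal{Z}}
\def\D{\mathcal{D}}
\def\Reg{\mathrm{Reg}}
\def\dist{\mathrm{dist}}
\def\tr{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Regret of Unimodal Bandits in Many Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that stochastic bandit optimization in $d$ dimensions does not need convexity. We consider unimodal losses, which grow along every ray leaving the minimizer at least as fast as a power $\xi\in(0,1]$ of the distance. They include all star-convex losses and all quasi-convex losses with such growth. We give a polynomial-time algorithm that does not know $\xi$ and has regret $\widetilde O(d^{3/2}\sqrt T/\xi)$ after $T$ noisy evaluations. We also prove a lower bound of order $d^{1+1/(2+\xi)}\sqrt T/\xi$, which holds even for increasing transformations of convex functions. The bounds agree in $T$ and in the factor $1/\xi$, up to logarithms. They also agree in $d$ when $\xi\le1/\log d$, and $3/2$ is the smallest exponent of $d$ that is valid for every $\xi$.
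\end{abstract}

\section{Introduction}

When a system is tuned while in use, each trial setting returns one noisy measurement and each poor setting has a cost. If the expected loss is a convex function of the $d$ parameters, the total excess loss over $T$ trials can be held to $\mathrm{poly}(d)\sqrt T$ up to logarithms \cite{agarwal,lg,fokkema}. Convexity is fragile, however: merely recording the loss on a different scale can destroy it. With a single parameter it is also unnecessary, since regret $\widetilde O(\sqrt T)$ is attainable for unimodal losses that are not too flat \cite{yu,combes}. Those methods trim an interval, and so depend on the ordering of the real line. Is unimodality still enough when there are many parameters?

We prove that it is. It suffices that the loss increase along rays from the unknown minimizer, and its sublevel sets need not be convex. Our algorithm stores one Gaussian distribution and multiplies it, after each evaluation, by the exponential of a quadratic. The quadratic is chosen so that its expected value at the minimizer is exactly minus a weighted average of the slopes along those rays. The sign of the curvature of the loss never enters the analysis.

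The resulting regret grows like $d^{3/2}$, and we show that this exponent cannot be lowered for unimodal losses as a whole. The hard instances are small powers of convex functions.

\section{Problem formulation and background}\label{sec:problem}

Let $K\subset\R^d$ be a compact convex set that contains the unit Euclidean ball and lies in the ball of radius $R$, both centered at the origin. A function $f:K\to[0,1]$ with minimizer $x^*$ is \emph{unimodal with exponent} $\xi\in(0,1]$ if
\begin{equation}\label{eq:uni}
f\big(x^*+\lambda(x-x^*)\big)-f(x^*)\le\lambda^\xi\big(f(x)-f(x^*)\big)\qquad\text{for all }x\in K,\ \lambda\in[0,1].
\end{equation}
Given a horizon $T$ and a number $L\ge1$, we write $\F_{\xi,L}$ for the measurable functions that satisfy \eqref{eq:uni} and
\begin{equation}\label{eq:cont}
|f(x)-f(y)|\le L\|x-y\|+T^{-1/2}\qquad\text{for all }x,y\in K.
\end{equation}
Every continuous function satisfies \eqref{eq:cont} for some $L$, and H\"older functions do so with $L$ polynomial in $T$. Only $\log L$ and $\log R$ will appear in our bounds.

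\begin{description}
\item[Bandit feedback:] In round $t$ the algorithm chooses $x_t\in K$ and observes $y_t=f(x_t)+w_t$. Conditionally on the past and on the algorithm's choices in round $t$, the noise satisfies $\E e^{\lambda w_t}\le e^{\lambda^2/2}$ for all real $\lambda$. The regret is
\[
\Reg_T(f)=\E\sum_{t=1}^T\big(f(x_t)-f(x^*)\big).
\]
\end{description}

Without the factor $\lambda^\xi$, condition \eqref{eq:uni} says only that $f$ is nondecreasing along rays from $x^*$, which holds for every quasi-convex function. The factor excludes plateaus, on which a narrow well could be hidden. The case $\xi=1$ is star-convexity \cite{leevaliant}, and contains all convex functions. For smooth $f$ the condition reads $\ip{\nabla f(x)}{x-x^*}\ge\xi(f(x)-f(x^*))$. In this form it is called weak quasi-convexity or quasar-convexity, and it arises in learning linear dynamical systems \cite{hardt,hinder}. Examples include $\phi\circ g$ with $g$ convex and $\xi\le\phi'\le1$, and $\|x-x^*\|^\xi$ multiplied by an arbitrary nonnegative continuous function of the direction of $x-x^*$.

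Unimodal bandits on an interval were studied by Yu and Mannor \cite{yu}, and by Combes, Prouti\`ere and Fauquette \cite{combes}, who obtain $\widetilde O(\sqrt T)$ regret without knowing the growth exponent. In several dimensions, Cope \cite{cope} obtains $\sqrt T$ regret under smoothness and quadratic growth assumptions. Lee and Valiant \cite{leevaliant} minimize star-convex functions in polynomial time from high-precision evaluations, but do not consider regret. To our knowledge, no $\mathrm{poly}(d)\sqrt T$ regret bound was known for star-convex losses, or for quasi-convex losses satisfying \eqref{eq:uni}. Our contributions are (i) such a bound for all of $\F_{\xi,L}$, and (ii) a lower bound whose exponent of $d$ exceeds the convex one of \cite{rh} for every $\xi<1$.

\section{Main results}

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The proofs are in Sections~\ref{sec:lower} and~\ref{sec:upper}.

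\subsection{Regret that no algorithm can avoid}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\xi\in(0,1]$ and $d^4/\xi^2\le T\le e^{d/500}$. Let $K$ be the unit ball and let the noise be standard Gaussian. For every algorithm there is an $f\in\F_{\xi,1}$ such that
\[
\Reg_T(f)\ge c\,d^{\,1+\frac1{2+\xi}}\,\frac{\sqrt T}{\xi}.
\]
The function $f$ is $1$-Lipschitz and is an increasing transformation of a convex function.
\end{theorem}

For $\xi=1$ this is the $d^{4/3}\sqrt T$ lower bound that Rajaraman and Han \cite{rh} proved for convex losses. The statement is new for $\xi<1$.

\subsection{Regret that one algorithm attains for every exponent}

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and an algorithm, given only $K$, $R$, $L$ and $T$, such that for every $\xi\in(0,1]$ and every $f\in\F_{\xi,L}$,
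\[
\Reg_T(f)\le C\,d^{3/2}\,\frac{\sqrt T}{\xi}\,\log^3(10dRLT).
\]
Each round uses one evaluation of the gauge of $K$ and a constant number of operations on $d\times d$ matrices.
\end{theorem}

Note that $1+\frac1{2+\xi}\ge\frac32-\frac\xi4$. Hence, for $\xi\le1/\log d$ and $T$ as in Theorem~\ref{thm:lower}, the minimax regret on the ball is $d^{3/2}\sqrt T/\xi$ up to a factor $O(\log^3T)$. This is true both for $\F_{\xi,1}$ and for its quasi-convex members. Moreover, no bound $C(\xi)\,d^{p}\sqrt T\,\mathrm{polylog}(T)$ with $p<3/2$ can hold for all $\xi$. For a fixed $\xi$ the theorems still differ by a factor $d^{\xi/(4+2\xi)}\le d^{1/6}$, besides logarithms.

Earlier methods that apply to this class give weaker guarantees. The one-point gradient method of \cite{flaxman} is readily adapted to Lipschitz losses satisfying \eqref{eq:uni}, but its bound grows like $T^{3/4}$. The bounds for partition-based methods \cite{ksu,xarmed} involve covering numbers of near-optimal sets, which are exponential in $d$.

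The rate $d^{3/2}\sqrt T$ was previously obtained under convexity, for stochastic losses in \cite{lg,fokkema} and for adversarial losses in \cite{bakhtiari}. Theorem~\ref{thm:upper} extends the stochastic results beyond convexity. We claim no better rate for convex losses, where the dependence on $d$ is still being refined \cite{cubic,hidden}.

\section{Lower bounds}\label{sec:lower}

The minimizer will lie in a thin tube around an unknown subspace, and its position along the tube will be visible only from inside. This hidden-tube construction, and the use of Fisher information to analyze it, follow \cite{rh}. We raise the function to the power $\xi$, which weakens the signal that distant queries carry about the tube. The proof marks each direction in which the algorithm gets close to the tube. Integration by parts, as in the van Trees inequality \cite{gill}, then shows that few directions get marked and that they miss the minimizer.

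\subsection{The hard functions}

Let $n=\lfloor d/2\rfloor$ and write $x=(a,b)$ with $a,b\in\R^n$, ignoring the last coordinate if $d$ is odd. Set
\[
\beta=\frac1{220},\qquad k=\Big\lfloor\frac n{2000}\Big\rfloor,\qquad m=n^{\frac1{2+\xi}},\qquad M=\frac{8m}\beta,\qquad\rho=\frac{c_1nm}{\xi\sqrt T}.
\]
We first choose the absolute constant $c_1$ small, and then $d_0$ large. In particular $3M\rho\le1$, because $T\ge d^4/\xi^2$. Also $\rho T\ge10\sqrt T$ and $m\ge20$.

For $A\in\R^{n\times n}$ and $u\in\R^n$ define
\[
h(x)=M\min\{3,\|Aa-b\|\},\qquad s(x)=\min\{8,(2-10\ip au)_+\},\qquad g=\max\{h,s\},
\]
\[
f=\rho\min\{g,g^\xi\},\qquad f^\circ=\rho\max\{1,g\}^\xi .
\]
Then $f=f^\circ$ wherever $g\ge1$, and $\rho\le f^\circ\le\rho(3M)^\xi\le1$. Call $(A,u)$ \emph{regular} if $\|A\|\le\sqrt2$ and $1/5\le\|u\|^2\le1/3$.

\begin{lemma}\label{lem:class}
If $(A,u)$ is regular, then $g$ is convex on $K$, and $f$ is a $1$-Lipschitz member of $\F_{\xi,1}$ with minimum value $0$.
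\end{lemma}
\begin{proof}
The caps at $3$ and $8$ are inactive on $K$, so $g$ is convex and $3M$-Lipschitz there. It vanishes at $x^*=(u,Au)\in K$, so $g(x^*+\lambda(x-x^*))\le\lambda g(x)$. The map $\phi(v)=\min\{v,v^\xi\}$ is increasing and $1$-Lipschitz, and $\phi(\lambda v)\le\lambda^\xi\phi(v)$. Finally, $0\le f\le3M\rho\le1$.
\end{proof}

Draw the entries of $A$ and $u$ independently from $\mathcal N(0,\sigma^2)$ with $\sigma^2=1/(4n)$. The standard Gaussian bounds $\E\|A\|\le2\sigma\sqrt n=1$ and $\mathrm{Var}\|A\|\le\sigma^2$ give $\E\|A\|^2\le2$. By Chebyshev's inequality, $(A,u)$ is regular with probability at least $9/10$. Conditioning on its random seed, we may assume that the algorithm is deterministic. Until Section~\ref{sec:lowerproof} we run it on $f^\circ$.

\subsection{Marking directions}

The marks are a device of the analysis and are not shown to the algorithm. Start from the subspace $S_0=\{0\}$ of $\R^n$. When the algorithm chooses $x_t=(a_t,b_t)$, put
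\[
r_t=Aa_t-b_t,\qquad\delta_t=\dist(a_t,S_{t-1}),\qquad z_t=\|r_t\|/\delta_t ,
\]
with $z_t=\infty$ if $\delta_t=0$. Before $y_t$ is drawn, toss a coin that marks round $t$ with probability $p(z_t)$, where
\[
p(z)=\sin^2\theta(z),\qquad\theta(z)=\tfrac\pi2\,e^{-n(z-\beta)_+}.
\]
If the round is marked, let $S_t=S_{t-1}+\R a_t$, and otherwise let $S_t=S_{t-1}$. Let $\Pi_t$ be the orthogonal projection onto $S_t^\perp$. Since $p=1$ on $[0,\beta]$, every round satisfies
\begin{equation}\label{eq:dist}
\|\Pi_ta_t\|\le\|r_t\|/\beta .
\end{equation}

Let $\tau$ be the first round $t$ in which the $k$th mark occurs, or $y_1+\dots+y_t>2\rho T$, or $t=T$. By optional stopping,
\begin{equation}\label{eq:budget}
\E\sum_{t\le\tau}f^\circ(x_t)=\E\sum_{t\le\tau}y_t\le2\rho T+1+\E\max_{t\le T}|w_t|\le3\rho T .
\end{equation}
Let $t_1<\dots<t_J$ be the marked rounds up to $\tau$, so that $J\le k$. The vectors $e_i=\Pi_{t_i-1}a_{t_i}/\delta_{t_i}$ form an orthonormal basis of $S_\tau$.

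Let $\mathcal R_t$ be the record of the first $t$ coins and the first $t-1$ responses. It determines $x_1,\dots,x_t$, the spaces $S_1,\dots,S_t$, and the event $\{i\le J,\ t_i=t\}$. The joint density of $\vartheta=(A,u)$ and $\mathcal R_t$ is the prior density times a likelihood, which for each record is a bounded Lipschitz function of $\vartheta$. The gradient $\Gamma_t$ of the log-likelihood has components
\[
\Gamma_t^A=\sum_{j\le t}\gamma_j\frac{r_ja_j^\top}{\|r_j\|\delta_j}+\sum_{j<t}w_j\nabla_Af^\circ(x_j),\qquad
\Gamma_t^u=\sum_{j<t}w_j\nabla_uf^\circ(x_j).
\]
Here $\gamma_j=p'(z_j)/p(z_j)$ if round $j$ is marked, and $\gamma_j=-p'(z_j)/(1-p(z_j))$ otherwise. The $j$th coin term is zero unless $\beta<z_j<\infty$. In that range, given $\vartheta$ and the past, $\gamma_j$ has mean zero and second moment
\begin{equation}\label{eq:coin}
\frac{p'(z_j)^2}{p(z_j)(1-p(z_j))}=4n^2\theta(z_j)^2\le10n^2p(z_j),
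\end{equation}
where we used $\theta\le\frac\pi2\sin\theta$. If a vector field $V$ is an affine function of $\vartheta$ for each record, integration by parts in $\vartheta$ gives
\begin{equation}\label{eq:ibp}
\E\big[\operatorname{div}V-\sigma^{-2}\ip V\vartheta+\ip V{\Gamma_t}\ \big|\ \mathcal R_t\big]=0 .
\end{equation}

\begin{lemma}\label{lem:marks}
$\P(J=k)\le1/10$.
\end{lemma}
\begin{proof}
Remove from each term of the score the directions already marked, and set
\[
N=\sum_{t\le\tau}\Big(\gamma_t\frac{r_ta_t^\top\Pi_{t-1}}{\|r_t\|\delta_t}+w_t\nabla_Af^\circ(x_t)\Pi_t\Big).
\]
We have $\Pi_te_i=e_i$ for $t<t_i$ and $\Pi_te_i=0$ for $t\ge t_i$. Therefore $\Gamma^A_{t_i}e_i=Ne_i$.

The terms of $N$, taken in order, are martingale differences given $\vartheta$. The matrix multiplying $\gamma_t$ has Frobenius norm one. By \eqref{eq:coin}, the coins contribute at most $10n^2\E J\le10n^2k$ to $\E\|N\|_F^2$. The matrix $\nabla_Af^\circ(x_t)$ is either zero or $\xi f^\circ(x_t)r_ta_t^\top/\|r_t\|^2$. By \eqref{eq:dist} and \eqref{eq:budget}, the responses contribute at most
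\[
\frac{\xi^2}{\beta^2}\,\E\sum_{t\le\tau}f^\circ(x_t)^2\le\frac{\xi^2}{\beta^2}\,\rho(3M)^\xi\cdot3\rho T\le\frac{72c_1^2}{\beta^3}\,n^2m^{2+\xi}\le6n^2k ,
\]
since $m^{2+\xi}=n$ and $c_1$ is small. Thus $\E\|N\|_F^2\le16n^2k$.

On the event $\{i\le J,\ t_i=t\}$, apply \eqref{eq:ibp} to the field with $A$-component $r_te_i^\top/\delta_t$ and $u$-component zero. Its divergence is $n\ip{a_t}{e_i}/\delta_t=n$. Summing over $i$ and $t$ and using the Cauchy--Schwarz inequality,
\[
n\,\E J=\E\sum_{i\le J}\Big\langle\frac{r_{t_i}}{\delta_{t_i}},\,4nAe_i-Ne_i\Big\rangle\le\Big(\E\sum_{i\le J}z_{t_i}^2\Big)^{1/2}\big(4n\sqrt{2k}+4n\sqrt k\big).
\]
Marks with $z_t>2\beta$ are rare. Indeed, since $T\le e^{d/500}\le e^{2n\beta}$ and $n$ is large,
\[
\E\sum_{i\le J}z_{t_i}^2\le4\beta^2k+T\sup_{z\ge2\beta}z^2p(z)\le4\beta^2k+T\pi^2\beta^2e^{-2n\beta}\le5\beta^2k .
\]
Hence $\E J\le22\beta k=k/10$, and Markov's inequality finishes the proof.
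\end{proof}

\begin{lemma}\label{lem:miss}
The projection of $u$ onto $S_\tau$ has norm at most $1/20$ with probability at least $4/5$.
\end{lemma}
\begin{proof}
Let $N'=\sum_{t\le\tau}w_t\Pi_t\nabla_uf^\circ(x_t)$. As before, $\ip{\Gamma^u_{t_i}}{e_i}=\ip{N'}{e_i}$. The vector $\nabla_uf^\circ(x_t)$ equals $a_t$ times a scalar of size at most $10\rho\xi$. It vanishes unless $h(x_t)<8$, and in that case \eqref{eq:dist} gives $\|\Pi_ta_t\|\le1/m$. So $\E\|N'\|^2\le T(10\rho\xi/m)^2=100c_1^2n^2$.

Let $\Xi=\sum_{i\le J}\ip u{e_i}^2$. Apply \eqref{eq:ibp} to the field with $A$-component zero and $u$-component $\ip u{e_i}e_i$, whose divergence is one. Summing as before,
\[
\E\,\Xi=\sigma^2\E J+\sigma^2\,\E\sum_{i\le J}\ip u{e_i}\ip{N'}{e_i}\le\sigma^2k+\tfrac12\E\,\Xi+\tfrac12\sigma^4\E\|N'\|^2 .
\]
Thus $\E\,\Xi\le k/(2n)+7c_1^2\le1/2000$, and $\P(\Xi>1/400)\le1/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

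By Kolmogorov's inequality, with probability at least $99/100$ every partial sum of $w_1,\dots,w_T$ is at most $\rho T$. So with probability at least $1/2$ this holds, $(A,u)$ is regular, $J<k$, and the event of Lemma~\ref{lem:miss} occurs. Assume all four.

Suppose that $g(x_t)<1$ for some $t\le\tau$. Then $s(x_t)<1$ gives $\ip{a_t}u>1/10$. On the other hand, $h(x_t)<1$ and \eqref{eq:dist} give $\dist(a_t,S_\tau)\le1/m$, so $\ip{a_t}u\le1/20+1/m\le1/10$. This is a contradiction.

Hence $f(x_t)=f^\circ(x_t)\ge\rho$ for all $t\le\tau$, and the runs on $f$ and on $f^\circ$ with the same noise agree through round $\tau$. Since $J<k$, either $\tau=T$ or $\sum_{t\le\tau}y_t>2\rho T$. In both cases $\sum_{t\le\tau}f(x_t)\ge\rho T$. Averaging over the prior and using Lemma~\ref{lem:class}, some regular pair $(A,u)$ has
\[
\Reg_T(f)\ge\frac{\rho T}2=\frac{c_1}2\,n^{1+\frac1{2+\xi}}\,\frac{\sqrt T}\xi .
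\]
This proves the theorem.\qed

\section{Upper bounds}\label{sec:upper}

The algorithm runs exponential weights with Gaussian distributions and quadratic loss estimates, which is a form of the online Newton method \cite{hoeven}. This is the framework of \cite{lg,fokkema}. Sampling from a Gaussian narrower than the weights goes back to \cite{kernel}, and constraints are handled through the gauge as in \cite{fokkema}. Lee and Valiant \cite{leevaliant} exploit star-convexity through the derivatives of a Gaussian average in its center and width, which corresponds to a constant weight in \eqref{eq:stein} below.

Two ingredients are new. The first is a linear weight in \eqref{eq:stein}, which produces a quadratic exactly and so removes the need for a convex surrogate. The second is a logarithmic penalty near and outside the boundary of $K$, which is admissible because the extended loss need not be convex.

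\subsection{The algorithm}

Set
\[
\varepsilon=\frac1{10dRLT},\qquad\ell=\log\frac1\varepsilon,\qquad\alpha=\frac1{40\ell\sqrt d},\qquad\eta=\frac{c_0}{\ell^2\sqrt{dT}} .
\]
Here $c_0$ is a small absolute constant. Below, $C$ denotes absolute constants that do not depend on $c_0$. We assume $T\ge d^3\ell^2$, since otherwise Theorem~\ref{thm:upper} follows from $\Reg_T(f)\le T$.

Let $\kappa(x)=\inf\{\lambda>0:x\in\lambda K\}$ be the gauge of $K$. It is convex and satisfies $\kappa(x)\le\|x\|$. Define the penalty
\[
\psi(x)=\log\max\Big\{1,\frac{\kappa(x)-1+3\varepsilon}\varepsilon\Big\},
\]
which exceeds $1$ outside $K$ and on its boundary. For $v,Z\in\R^d$ define
\[
Q(v,Z)=\ip{b(Z)}v+v^\top H(Z)v-\tr H(Z),
\]
where
\[
b(Z)=\frac{1-\alpha^2(\|Z\|^2-d-1)}\alpha\,Z,\qquad H(Z)=ZZ^\top-I .
\]
The algorithm maintains the density $q_t$ of $\mathcal N(\mu_t,P_t^{-1})$, and we write $v_t(z)=P_t^{1/2}(z-\mu_t)$.

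\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Gaussian weights for unimodal losses}\\
Initialize $\mu_1=0$ and $P_1=I/R^2$. For $t=1,\dots,T$:
\begin{enumerate}
\item Draw $Z_t\sim\mathcal N(0,I)$ and let $X_t=\mu_t+\alpha P_t^{-1/2}Z_t$.
\item Play $x_t=X_t$ if $X_t\in K$, and $x_t=0$ otherwise. Observe $y_t$.
\item Let $Y_t=(1-\psi(X_t))_+\,y_t+2\psi(X_t)$.
\item Let $\bar Y_t=Y_t$ if $\|Z_t\|^2\le25d\ell$ and $|Y_t|\le20\ell$, and $\bar Y_t=0$ otherwise.
\item Update $q_{t+1}(z)\propto q_t(z)\exp\big(-\eta\bar Y_tQ(v_t(z),Z_t)-\|z\|^2/(2R^2T)\big)$.
\end{enumerate}}}
\end{center}
Explicitly, with $\tilde P=P_t^{1/2}(I+2\eta\bar Y_tH(Z_t))P_t^{1/2}$, the update is
\[
P_{t+1}=\tilde P+\frac I{R^2T},\qquad\mu_{t+1}=P_{t+1}^{-1}\big(\tilde P\mu_t-\eta\bar Y_tP_t^{1/2}b(Z_t)\big).
\]

We follow the potential $\Phi_t(z)=\frac12\|v_t(z)\|^2-\frac12\log\det P_t$, which is $-\log q_t(z)$ up to a constant. We evaluate it on the set $\Z$ of the $2d$ points $(1-4\varepsilon)x^*\pm\varepsilon\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. Each $z\in\Z$ satisfies
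\begin{equation}\label{eq:Z}
\kappa(z)\le1-3\varepsilon,\qquad L\|z-x^*\|\le5\varepsilon RL\le1/T .
\end{equation}

\begin{lemma}\label{lem:update}
Every $q_t$ is a well-defined Gaussian density with $P_t\succeq I/(R^2T)$. For $z\in K$,
\[
\Phi_{t+1}(z)\le\Phi_t(z)+\eta\bar Y_tQ(v_t(z),Z_t)+\frac1{2T}+C\eta^2d^2\ell^5 .
\]
\end{lemma}
\begin{proof}
Let $G=-\eta\bar Y_tH(Z_t)$ and $\nu=-\eta\bar Y_tb(Z_t)$. By step 4, $\|G\|\le500\eta d\ell^2\le1/4$. So $\tilde P\succ0$, which proves the first claim. For a standard Gaussian vector $v$,
\[
\log\E e^{\ip\nu v+v^\top Gv-\tr G}=\tfrac12\nu^\top(I-2G)^{-1}\nu-\tfrac12\log\det(I-2G)-\tr G\le\|\nu\|^2+2\|G\|_F^2 .
\]
If $\bar Y_t\ne0$, then $\|b(Z_t)\|\le2\|Z_t\|/\alpha\le Cd\ell^{3/2}$ and $\|H(Z_t)\|_F\le Cd\ell$. The last term of the exponent in step 5 is nonpositive. Hence the logarithm of the normalizing constant in that step is at most $C\eta^2d^2\ell^5$. Take logarithms in step 5 and use $\|z\|\le R$.
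\end{proof}

\begin{lemma}\label{lem:confine}
If $\Phi_t(z)\le4d\ell$ for all $z\in\Z$, then $\|v_t(z)\|^2\le25d\ell$ and $\Phi_t(z)\ge-7d\ell$ for all $z\in\Z$.
\end{lemma}
\begin{proof}
Let $s=\varepsilon^2\tr(P_t)/d$. The average of $\|v_t(z)\|^2$ over $\Z$ is at least $s$, so $s\le8d\ell+\log\det P_t$. By the inequality of arithmetic and geometric means, and since $\log s\le\log(2d)+s/(2d)$,
\[
\log\det P_t\le2d\ell+d\log s\le3d\ell+s/2\le7d\ell+\tfrac12\log\det P_t .
\]
Thus $\log\det P_t\le14d\ell$, which gives both claims.
\end{proof}

\subsection{Extending the loss}

For $x\in K$ let $\tilde f(x)=\inf_{y\in K}\{f(y)+L\|x-y\|\}$. This function is $L$-Lipschitz and has minimum $\tilde f(x^*)=f(x^*)$. By \eqref{eq:cont}, $f-T^{-1/2}\le\tilde f\le f$. It also inherits \eqref{eq:uni}. To see this, write $x_\lambda=x^*+\lambda(x-x^*)$ and note that for every $y\in K$,
\[
\tilde f(x_\lambda)-f(x^*)\le f(y_\lambda)-f(x^*)+L\lambda\|x-y\|\le\lambda^\xi\big(f(y)+L\|x-y\|-f(x^*)\big).
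\]

Let $\Delta=\tilde f-f(x^*)$ on $K$ and $\Delta=1$ outside $K$. The regret in round $t$ is at most $\Delta(X_t)+T^{-1/2}$. Define
\[
F=(1-\psi)_+\tilde f+2\psi ,
\]
where the first term is zero outside $K$. This is a Lipschitz function on $\R^d$. Given the past and $Z_t$, the mean of $Y_t$ is within $T^{-1/2}$ of $F(X_t)$.

\begin{lemma}\label{lem:slope}
For $z\in\Z$ and almost every $x\in\R^d$, $\ \ip{\nabla F(x)}{x-z}\ge\xi\Delta(x)-1/T$.
\end{lemma}
\begin{proof}
Differentiate \eqref{eq:uni} for $\tilde f$ at $\lambda=1$ and use \eqref{eq:Z}. This gives $\ip{\nabla\tilde f(x)}{x-z}\ge\xi\Delta(x)-1/T$ almost everywhere in $K$, which settles the region where $\psi=0$. Where $\psi>0$, convexity of $\kappa$ and \eqref{eq:Z} give
\[
\ip{\nabla\psi(x)}{x-z}\ge\frac{\kappa(x)-\kappa(z)}{\kappa(x)-1+3\varepsilon}\ge1 .
\]
In that region $\nabla F=(1-\psi)_+\nabla\tilde f+(2-\tilde f\,\mathbf 1\{\psi<1\})\nabla\psi$. So the inner product is at least $1-1/T$.
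\end{proof}

\subsection{Progress in one round}

Write $\E_t$ for expectation given the first $t-1$ rounds, and let $\bar\Delta_t=\E_t\Delta(X_t)$.

\begin{lemma}\label{lem:drift}
Let $z\in\Z$ and suppose that $v=v_t(z)$ satisfies $\|v\|^2\le25d\ell$. Then $D=\bar Y_tQ(v,Z_t)$ satisfies
\[
|D|\le Cd^2\ell^3,\qquad\E_tD^2\le Cd^2\ell^5,\qquad\E_tD\le-\frac\xi2\bar\Delta_t+\frac{Cd\ell^{3/2}}{\sqrt T}.
\]
\end{lemma}
\begin{proof}
Drop the index $t$, write $Q=Q(v,Z)$, and let $\|\cdot\|_4$ be the conditional $L^4$ norm.

\emph{Sizes.} We have $X-z=P^{-1/2}(\alpha Z-v)$ and $P\succeq I/(R^2T)$. So $\|X\|\le e^{2\ell}(1+\|Z\|)$ and $\psi(X)\le3\ell+\log(1+\|Z\|)$. It follows that $\|F(X)\|_4$ and $\|Y\|_4$ are at most $C\ell$. Since $\ip Zv\sim\mathcal N(0,\|v\|^2)$ and $\alpha^2d\le1$,
\[
\|Q\|_4\le C\big(\|v\|/\alpha+\|v\|^2+d\big)\le Cd\ell^{3/2}.
\]
If $\|Z\|^2\le25d\ell$, then $|Q|\le Cd^2\ell^2$ and $|Y|\le9\ell+|w|$. These bounds give the first two claims. Also, $\P(\|Z\|^2>25d\ell)\le2^{d/2}e^{-25d\ell/4}\le e^{-6\ell}$, so $\bar Y\ne Y$ has probability at most $2e^{-6\ell}$. By H\"older's inequality,
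\begin{equation}\label{eq:bias}
\E D\le\E[F(X)Q]+T^{-1/2}\E|Q|+Cd\ell^{5/2}e^{-3\ell}\le\E[F(X)Q]+\frac{Cd\ell^{3/2}}{\sqrt T}.
\end{equation}

\emph{The identity.} Let $\Lambda=\ip{\nabla F(X)}{X-z}$. This is the derivative of the map $Z\mapsto F(X)$ along the vector field $Z-v/\alpha$. So for any Lipschitz weight $\omega$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E[\Lambda\,\omega(Z)]=\E[F(X)\,\D\omega(Z)],\qquad
\D\omega=\Big(\|Z\|^2-d-\frac{\ip Zv}\alpha\Big)\omega-\Big\langle Z-\frac v\alpha,\nabla\omega\Big\rangle .
\end{equation}
Take $\omega(Z)=1+\alpha\ip Zv$. Expanding,
\[
\D\omega=\|Z\|^2-d-\frac{\ip Zv}\alpha+\alpha\ip Zv\big(\|Z\|^2-d-1\big)-\ip Zv^2+\|v\|^2=-Q .
\]
Therefore $\E[F(X)Q]=-\E[\Lambda\omega]$.

\emph{The weight is positive with high probability.} Write $\omega=\omega_1-\omega_2$, where $\omega_1=\max\{\omega,1/2\}$ and $\omega_2=(1/2-\omega)_+$. We have $\alpha\|v\|\le1$, so $\E\omega_1\le2$. Lemma~\ref{lem:slope} then gives
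\[
\E[\Lambda\omega_1]\ge\frac\xi2\bar\Delta-\frac2T .
\]
The function $\D\omega_2$ vanishes unless $\alpha\ip Zv\le-1/2$. This event has probability at most $\exp(-1/(8\alpha^2\|v\|^2))\le e^{-8\ell}$. As for $Q$, we have $\|\D\omega_2\|_4\le Cd\ell^{3/2}$. Applying \eqref{eq:stein} to $\omega_2$ and then H\"older's inequality,
\[
|\E[\Lambda\omega_2]|\le Cd\ell^{5/2}e^{-4\ell}\le C/T .
\]
Hence $\E[F(X)Q]\le-\xi\bar\Delta/2+C/T$, and \eqref{eq:bias} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\tau$ be the first $t\le T$ such that $\Phi_t(z)>4d\ell$ for some $z\in\Z$, and let $\tau=T+1$ if there is none. For $t<\tau$, Lemma~\ref{lem:confine} shows that Lemma~\ref{lem:drift} applies to every $z\in\Z$. Since $T\ge d^3\ell^2$, we have $|\eta D|\le Cc_0\le1$, and so $\E_te^{\eta D}\le\exp(\eta\E_tD+\eta^2\E_tD^2)$. Together with Lemma~\ref{lem:update}, this gives
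\[
\log\E_te^{\Phi_{t+1}(z)-\Phi_t(z)}\le-\frac{\eta\xi}2\bar\Delta_t+\frac1{2T}+\frac{C(c_0+c_0^2)d\ell}T\le-\frac{\eta\xi}2\bar\Delta_t+\frac{d\ell}T
\]
for small $c_0$. Hence
\[
U_t(z)=\exp\Big(\Phi_t(z)+\frac{\eta\xi}2\sum_{j<t}\bar\Delta_j-\frac{(t-1)d\ell}T\Big),
\]
stopped at $\tau$, is a supermartingale. It starts below $e^{d\ell}$, because $\Phi_1(z)\le\frac12+d\log R$.

By Markov's inequality and a union bound, $U_\tau(z)\le e^{3d\ell}$ for all $z\in\Z$, except with probability $2de^{-2d\ell}\le1/T$. On this event,
\[
\Phi_\tau(z)+\frac{\eta\xi}2\sum_{t<\tau}\bar\Delta_t\le4d\ell\qquad\text{for all }z\in\Z .
\]
The sum is nonnegative, so $\tau=T+1$. Lemma~\ref{lem:confine} then gives $\Phi_{T+1}(z)\ge-7d\ell$, and so $\sum_{t\le T}\bar\Delta_t\le22d\ell/(\eta\xi)$. On the exceptional event the sum is at most $T$. We conclude that
\[
\Reg_T(f)\le\E\sum_{t\le T}\bar\Delta_t+\sqrt T\le\frac{22}{c_0}\,d^{3/2}\ell^3\,\frac{\sqrt T}\xi+1+\sqrt T .
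\]
This proves the theorem.\qed

\section{Conclusion}

Growth along rays from the minimizer is enough for $\sqrt T$ regret with polynomial dependence on the dimension. One algorithm attains $\widetilde O(d^{3/2}\sqrt T/\xi)$ for every exponent $\xi$. For $\xi\le1/\log d$ this is optimal up to logarithms, even among quasi-convex losses.

Some questions remain. For a fixed $\xi$ we have only placed the exponent of $d$ between $1+1/(2+\xi)$ and $3/2$. In particular, we do not know whether star-convex losses are harder than convex ones. Our upper bound also uses the continuity condition \eqref{eq:cont}. Lee and Valiant need no such condition when evaluations are precise, and it would be interesting to remove it in the noisy setting.

\end{document}
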